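# The limits of bias correction for large positive semidefinite correlation matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

The bias of a sample correlation is of order $1/T$ and can be removed exactly, but the corrected entries need not form a positive semidefinite matrix. This paper asks how much of the bias can be removed by any estimator that is positive semidefinite with unit diagonal, given $T$ independent Gaussian observations on $N$ variables with unknown variances. Over correlation matrices whose eigenvalues are at least a fixed $\kappa\in(0,1)$, $T$ times the minimax entrywise bias tends to zero if $N/T\to0$, and to $(1-\kappa)^3/8$ if $N/T\to\infty$ and $\ln N/T\to0$. If $N\ge(3/2)^{T/2}$, no such estimator improves on the leading term of the worst-case bias of the sample correlation matrix. Without the eigenvalue bound the same holds for every $N\ge8$. Finally, for large $T$, such an estimator can be locally unbiased at independence if $N/T^3$ stays below an explicit constant $c^*\approx0.94$, and cannot if it stays above.

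**JEL Classifications:** C13, C58

**Keywords:** Correlation matrices, Bias correction, Positive definiteness, Minimax lower bounds, High-dimensional data

## 1 Introduction

An estimated correlation matrix that is to be used in portfolio selection or simulation must itself be a correlation matrix: it must be positive semidefinite and have unit diagonal. We call such an estimator *proper*. The sample correlation matrix is proper, but its entries are biased towards zero by about $\rho(1-\rho^2)/(2T)$ (Fisher (1915)). Unlike sampling noise, this error need not average out when many correlations are aggregated. Olkin and Pratt (1958) remove it exactly, one entry at a time, but their correction does not preserve positive semidefiniteness.

Bailey, Pesaran and Smith (2014, BPS) bring these two concerns together. They regularise the sample correlation matrix by multiple testing, and obtain a proper estimator by shrinkage towards the identity. Their shrinkage weight refines that of Schäfer and Strimmer (2005) by allowing for Fisher's bias. BPS do not claim unbiasedness, but their construction raises the question of how far any proper estimator can go in that direction when $N$ is large.

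Positivity is known to rule out exact unbiasedness in other settings, including variance components (LaMotte (1973)), Monte Carlo estimation (Jacob and Thiery (2015)) and quantum tomography (Schwemmer et al. (2015)). For correlation matrices, Guillot and Rajaratnam (2012) and Damase and Pascoe (2026) study the conflict between positivity and entrywise thresholding, and Archakov and Hansen (2026) derive the leading bias of a family of matrix transformations. Closest mathematically is the work of Briët, de Oliveira Filho and Vallentin (2010). Their optimal constant for rounding a Gram matrix to rank $T$ is the slope of the expected sample correlation at zero. We know of no earlier minimax bias bound that covers all proper estimators.

In this paper we obtain such bounds, with exact constants, for independent Gaussian observations with unknown variances. Let $\varphi(\rho)=\rho(1-\rho^2)/2$ and $\rho_*=\min(1-\kappa,1/\sqrt3)$, and fix $\kappa\in(0,1)$ and $\Lambda\ge2$. The table gives the limit, as $T\to\infty$, of $T$ times the minimax entrywise bias.

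| Eigenvalues of the population matrix | $N/T\to0$ | $N/T\to\infty$, $\ln N/T\to0$ | $N\ge(3/2)^{T/2}$ |
|---|---|---|---|
| in $[\kappa,\Lambda]$ | $0$ | $0$ | $\varphi(\rho_*)$ |
| at least $\kappa$ | $0$ | $(1-\kappa)^3/8$ | $\varphi(\rho_*)$ |
| positive, with $N\ge8$ | $1/(3\sqrt3)$ | $1/(3\sqrt3)$ | $1/(3\sqrt3)$ |

The values in the last row and the last column are those of the uncorrected sample correlation matrix. The columns are separated by the two growth conditions in Theorem 1 of BPS, namely $N/T\to0$ and $\ln N/T\to0$. We also find a third scale, $N\approx0.94\,T^3$, beyond which the proportional attenuation of very small correlations cannot be removed.

Section 2 sets out the problem. Section 3 treats the case $\ln N/T\to0$, and Section 4 the cases in which no improvement is possible. Section 5 studies local unbiasedness and Section 6 concludes. Proofs are in Appendix A.

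We write $\|A\|$, $\|A\|_F$ and $\|A\|_{\max}$ for the spectral, Frobenius and maximum-entry norms. Also $\langle A,B\rangle=\operatorname{tr}(A'B)$, $A^{\circ3}$ is the entrywise cube, and $x_+=\max(x,0)$.

## 2 Bias of proper estimators: Some preliminaries

**Assumption 1** *The vectors $x_t=(x_{1t},\dots,x_{Nt})'$, $t=1,\dots,T$, are independent $N(0,D^{1/2}RD^{1/2})$, with $N,T\ge2$. The correlation matrix $R=(\rho_{ij})$ and the positive diagonal matrix $D$ are unknown.*

This assumption is maintained throughout. If means or common regressors are first removed by least squares, the results apply to estimators based on the residuals, with $T$ replaced by the residual degrees of freedom.

Put $z_i=(x_{i1},\dots,x_{iT})'$ and $u_i=z_i/\|z_i\|$. The sample correlation matrix $\hat R$ has entries $\hat\rho_{ij}=u_i'u_j$. Write $E\hat\rho_{ij}=g_T(\rho_{ij})$. We use three standard facts. First, uniformly on $[-1,1]$ (Hotelling (1953)),
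$$g_T(\rho)=\rho-\varphi(\rho)/T+O(T^{-2}).\tag{1}$$
Second, chi-square tail bounds give absolute constants $K_1,K_2,K_3>0$ with
$$P(|\hat\rho_{ij}-\rho_{ij}|>x)\le K_1e^{-K_2Tx^2},\qquad E\|\hat R-R\|_{\max}\le K_3\sqrt{\ln N/T}.\tag{2}$$
Third, the singular values $s$ of an $n\times m$ standard Gaussian matrix, $n\ge m$, all satisfy
$$|s-\sqrt n|\le\sqrt m+x\tag{3}$$
with probability at least $1-2e^{-x^2/2}$ (Davidson and Szarek (2001)).

**Definition 1** *The minimax bias over a class $\mathcal R$ of $N\times N$ correlation matrices is*
$$B(\mathcal R)=\inf_{\tilde R\text{ proper}}\ \sup_{R\in\mathcal R,\ D}\|E\tilde R-R\|_{\max}.$$

Requiring strict positive definiteness does not change $B$, since one can shrink towards $I_N$ by an arbitrarily small amount. We put $r=1-\kappa$ and consider four nested classes:

- $\mathcal R_0$ contains all positive definite correlation matrices.
- $\mathcal R_\kappa$ contains those with $\lambda_{\min}(R)\ge\kappa$. Their off-diagonal entries lie in $[-r,r]$.
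- $\mathcal W_{\kappa,\Lambda}$ contains the weakly dependent members of $\mathcal R_\kappa$, those with $\lambda_{\max}(R)\le\Lambda$.
- $\mathcal S_\kappa$ contains the members of $\mathcal R_\kappa$ with at most one non-zero off-diagonal entry in each row.

## 3 Bias correction when $\ln N/T\to0$

The bias in (1) has a linear part and a cubic part. The linear part can be changed by mixing $\hat R$ with another proper estimator. Let $\hat C$ be a correlation matrix nearest to $(\hat R-\kappa I_N)/r$ in the maximum-entry norm, a type of projection used by Datta and Zou (2017). Consider the scaled Chebyshev polynomial
$$q(\rho)=\rho^3-\tfrac34r^2\rho,\qquad\max_{|\rho|\le r}|q(\rho)|=r^3/4.$$
Let $\hat Q$ have zero diagonal and off-diagonal entries $q(\hat\rho_{ij})$, with $\hat\rho_{ij}$ first clipped to $[-r,r]$. For $\omega\in[0,1]$ and large $T$, define
$$\tilde R_\omega=(1-\delta)\hat R+\delta\hat C-\frac{\omega}{2T}\hat Q,\qquad\delta=\frac{r}{\kappa T}\Big(\frac12-\frac{3r^2}{8}\Big).\tag{4}$$
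The last term is omitted whenever it would destroy positive semidefiniteness. This estimator is proper, and each entry differs from that of $\hat R$ by $O(1/T)$.

**Theorem 1 (Minimax bias under an eigenvalue bound)** *Fix $\kappa\in(0,1)$, and let $T\to\infty$ with $\ln N/T\to0$.*

*(i) If $N/T\to\gamma\in[0,\infty]$, then*
$$\Big(\frac{r^3}8-\frac\kappa\gamma\Big)_+\le\liminf TB(\mathcal R_\kappa)\le\limsup TB(\mathcal R_\kappa)\le\Big(\frac{r^3}8-\frac{\kappa(1-\sqrt\gamma)_+^2}{\gamma}\Big)_+.$$
*Both bounds are $0$ at $\gamma=0$, attained by $\tilde R_1$. Both are $r^3/8$ at $\gamma=\infty$, attained by $\tilde R_0$.*

*(ii) For fixed $\Lambda$, $TB(\mathcal W_{\kappa,\Lambda})=O(\sqrt{\ln N/T})$.*

**Proof.** See Appendix A. ■

The lower bound comes from a two-factor model with three equal groups of variables, in which the bias has a first-order effect. Take $N$ divisible by three and idiosyncratic variance $\kappa'\in(\kappa,1)$. The equally weighted portfolio of the standardised variables then has variance $\kappa'/N$. Lemma 1 shows that, as $N,T\to\infty$, every proper estimator with bias $o(T^{-1/2})$ on $\mathcal R_\kappa$ assigns this portfolio an expected variance of at least $[(1-\kappa')^3/8-o(1)]/T$. The ratio to the true variance diverges when $N/T\to\infty$.

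## 4 When the sample correlation matrix cannot be improved

The correction (4) uses both the eigenvalue bound and the uniform consistency of $\hat R$. The next two theorems show what happens when either is absent.

**Theorem 2 (No eigenvalue bound)** *For any sequence $N\ge8$, bounded or not, $TB(\mathcal R_0)\to1/(3\sqrt3)$ as $T\to\infty$. This limit is attained by $\hat R$.*

**Proof.** See Appendix A. ■

**Theorem 3 (Exponentially many variables)** *Fix $\kappa\in(0,1)$.*

*(i) Let $T\to\infty$ with $\ln N/T\to\alpha\in[0,\infty]$, and put $\rho_\alpha=(1-e^{-2\alpha})^{1/2}$. Then*
$$TB(\mathcal S_\kappa)\to\varphi\big(\min(\rho_\alpha,\rho_*)\big).$$
*If $\rho_\alpha\ge\rho_*$, and in particular if $\alpha\ge\frac12\ln\frac32$, then $TB(\mathcal R)\to\varphi(\rho_*)$ whenever $\mathcal S_\kappa\subseteq\mathcal R\subseteq\mathcal R_\kappa$.*

*(ii) For fixed $T\ge2$ and any such classes $\mathcal R$,*
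$$\lim_{N\to\infty}B(\mathcal R)=\max_{0\le\rho\le r}[\rho-g_T(\rho)],$$
*which is the exact worst-case bias of $\hat R$.*

**Proof.** See Appendix A. ■

The lower bounds in Theorem 3 use matrices with a single non-zero correlation, so an upper bound on row sparsity does not avoid them. The value $\rho_\alpha$ is the limit of the exact row-wise Bonferroni critical value. On $\mathcal S_\kappa$ it is therefore asymptotically optimal to correct just those correlations that row-wise multiple testing can find.

## 5 Local unbiasedness at independence

Theorem 1(ii) controls the absolute bias. It leaves open whether small correlations must still be attenuated in proportion to their size. Call $\tilde R$ *locally unbiased* if, for every $D$,
$$E\tilde R=R+o(\|R-I_N\|)\quad\text{as }R\to I_N,$$
with $N$ and $T$ fixed. Define the best attainable slope
$$s_{N,T}=\sup_{\tilde R\text{ proper}}\ \inf_D\ \min_{i<j}\ \frac{\partial E\tilde\rho_{ij}}{\partial\rho_{ij}}\Big|_{R=I_N}.$$
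The slope of $\hat R$ is $1-1/(2T)+O(T^{-2})$.

Let $\mu$ be the semicircle law, with density $\sqrt{4-\lambda^2}/(2\pi)$ on $[-2,2]$, and set
$$V(c)=\max\Big\{\int\Big(\frac{\lambda w(\lambda)}{\sqrt c}-\frac{w(\lambda)^2}2\Big)d\mu:\ w\ge0,\ \int w\,d\mu=1\Big\}.$$
The maximiser is $w=(\lambda-\zeta)_+/\sqrt c$, where $\int(\lambda-\zeta)_+d\mu=\sqrt c$. Hence $V(c)=(2c)^{-1}\int_{\lambda>\zeta}(\lambda^2-\zeta^2)d\mu$. The function $V$ decreases continuously and strictly from $+\infty$ to $-1/2$, and equals $-(1-1/c)/2$ for $c\ge4$. Let $c^*$ be its zero. Numerically this corresponds to $\zeta\approx-0.858$ and $c^*\approx0.94$.

**Theorem 4 (A cubic threshold)** *If $T\to\infty$ and $N/T^3\to c\in(0,\infty)$, then*
$$s_{N,T}=1+V(c)/T+o(1/T).$$
*For each $\epsilon>0$ and all large $T$, a proper locally unbiased estimator exists if $N\le(c^*-\epsilon)T^3$, and none exists if $N\ge(c^*+\epsilon)T^3$.*

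**Proof.** See Appendix A. ■

The estimator that attains this slope computes correlations in a data-dependent inner product on $\mathbb R^T$. It gives extra weight to the leading sample principal components, and so spreads the sample eigenvalues further apart.

## 6 Concluding remarks

For Gaussian data, the requirement that an estimate be a correlation matrix places exact limits on bias correction. The limits apply to the shrinkage estimators of BPS and to every refinement that remains proper. They concern bias alone, and are compatible with large gains in mean squared error from regularisation.

Two transition ranges remain open for $\mathcal R_\kappa$. The bounds of Theorem 1(i) do not always agree when $0<\gamma<\infty$. When $0<\rho_\alpha<\rho_*$, Theorem 3 gives the exact limit only for $\mathcal S_\kappa$.

## Appendix A Mathematical Proofs

### A.1 Lemmas

The first lemma concerns a grouped factor model. Fix unit vectors $v_1,\dots,v_p\in\mathbb R^d$ with Gram matrix $C=(c_{ab})$. Form $p$ groups of $M$ variables, where $pM\le N$. For $i$ in group $a$ let
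$$x_{it}=\sqrt{r_T}\,v_a'f_t+\sqrt{\kappa_T}\,\varepsilon_{it},\qquad f_t\sim N(0,G_\Theta),\qquad G_\Theta=(I_d-\Theta/\sqrt T)^{-1}.\tag{A.1}$$
Here $r_T=1-\kappa_T\in(0,1)$ and $\Theta$ is symmetric. The $\varepsilon_{it}$ and any remaining variables are standard normal, and they and the $f_t$ are mutually independent. For a proper $\tilde R$, let $F_{ab}$ be the average of the $M^2$ entries in block $(a,b)$. The $p\times p$ matrix $F$ is positive semidefinite.

**Lemma 1** *Let $Y=(y_{ab})$ be positive semidefinite with $YC=0$ and $\tau=\langle Y,C^{\circ3}\rangle>0$. Suppose that $r_T\to r_0>0$ and $\kappa_T/M\to0$ as $T\to\infty$. If the maximal entrywise bias of $\tilde R$ under (A.1) is $o(T^{-1/2})$ for each fixed $\Theta$, then at $\Theta=0$*
$$\liminf T\,E_0\langle Y,F\rangle\ge r_0^3\tau/2.$$

**Proof.** We use a matrix-weighted form of the argument of Hammersley (1950) and Chapman and Robbins (1951). Let $\Delta_\Theta$ be diagonal with entries $(r_Tv_a'G_\Theta v_a+\kappa_T)^{1/2}$, and put
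$$P_\Theta=r_T\,\Delta_\Theta^{-1}\,(v_a'G_\Theta v_b)_{a,b}\,\Delta_\Theta^{-1}.$$
Averaging the true correlations over blocks gives
$$E_\Theta F=P_\Theta+(\kappa_T/M)\Delta_\Theta^{-2}+o(T^{-1/2})\to r_0C.\tag{A.2}$$
Since $YC=0$, we have $\sum_by_{ab}v_b=0$ for each $a$, so $Y\Delta_\Theta P_\Theta=0$. It follows that $YP_0=0$ and
$$\sqrt T\,YP_\Theta=-\sqrt T\,Y(\Delta_\Theta-I_p)P_\Theta\to-\tfrac12r_0^2\,Y\operatorname{diag}(v_b'\Theta v_b)\,C.\tag{A.3}$$

On the space of factors and errors, the likelihood ratio of $\Theta$ against $0$ is
$$L_\Theta=\det(I_d-\Theta/\sqrt T)^{T/2}\exp\Big(\sum_tf_t'\Theta f_t/(2\sqrt T)\Big).$$
Thus $L_\Theta L_{\Theta^*}=e_TL_{\Theta+\Theta^*}$ for a constant $e_T$. Expanding the log determinants gives $e_T\to\exp[\operatorname{tr}(\Theta\Theta^*)/2]$.

Fix $h>0$. Put $\Theta_a=hv_av_a'$ and $U=\operatorname{diag}(L_{\Theta_a}-1)$. By (A.2) and (A.3),
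$$\sqrt T\,E_0\operatorname{tr}(YFU)=\sqrt T\sum_a[Y(E_{\Theta_a}F-E_0F)]_{aa}\to-hr_0^2\tau/2.$$
By the product formula and (A.2),
$$E_0\operatorname{tr}(YUFU)=\sum_{a,b}y_{ab}E_0[(L_{\Theta_a}-1)(L_{\Theta_b}-1)F_{ab}]\to r_0\sum_{a,b}y_{ab}c_{ab}\big(e^{h^2c_{ab}^2/2}-1\big).$$
This limit is $r_0h^2\tau/2+O(h^4)$. The Cauchy–Schwarz inequality for $F^{1/2}Y^{1/2}$ and $F^{1/2}UY^{1/2}$ gives
$$[E_0\operatorname{tr}(YFU)]^2\le E_0\operatorname{tr}(YF)\;E_0\operatorname{tr}(YUFU).$$
Multiply by $T$, let $T\to\infty$, and then let $h\to0$. ■

The next lemma is the inequality of Rudelson (1999).

**Lemma 2** *Let $y_1,\dots,y_M$ be independent square-integrable vectors in a separable Hilbert space. Put $A=\sum_iy_i\otimes y_i$ and $\beta^2=8\ln(2M)\,E\max_i\|y_i\|^2$. Then*
$$E\|A-EA\|\le\beta(E\|A\|)^{1/2},\qquad(E\|A\|)^{1/2}\le\|EA\|^{1/2}+\beta.$$

**Proof.** For symmetric matrices $A_i$ of dimension at most $M$ and independent random signs $\epsilon_i$, one has $E\|\sum\epsilon_iA_i\|\le[2\ln(2M)\|\sum A_i^2\|]^{1/2}$ (Tropp (2015), Theorem 4.1.1). Symmetrise, and apply this conditionally in the span of the $y_i$ with $A_i=y_i\otimes y_i$. Since $\|\sum A_i^2\|\le\max_i\|y_i\|^2\|A\|$, the first inequality follows by Cauchy–Schwarz. The second follows by solving a quadratic inequality. ■

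The last lemma uses sampled points on a sphere, as in Briët et al. (2010), and a comparison of spherical harmonics of the kind used by Hwang et al. (2023).

**Lemma 3** *Let $0<\rho\le r$, $\rho<t\le1$ and $M=\lfloor N/2\rfloor$. Let $\pi_T$ be the probability that $|\hat\rho_{12}|>t$ when $\rho_{12}=\rho$, and put*
$$H=\Big(\frac{\sqrt{1-\rho^2}}{1-\rho t}\Big)^T,\qquad\eta=\frac{H\ln(2M)}M.$$
*Then $B(\mathcal S_\kappa)\ge\rho-g_T(\rho)-2\pi_T-7\sqrt\eta-3\eta$.*

**Proof.** We use the $2M^2$ matrices whose only non-zero correlation is $\rho_{i,M+j}=\pm\rho$, where $i,j\le M$.

*Removing the scales.* Draw the log standard deviations independently and uniformly from $[-A,A]$. Under each of these matrices, the joint law of $(\ln\|z_i\|)_i$ and $(u_i)_i$ is within total variation $o(1)$, as $A\to\infty$, of the product of the uniform law on $[-A,A]^N$ and the law of $(u_i)_i$. Average the estimator over the log lengths under this uniform law. The result is a proper function of the $u_i$ alone, whose bias on our finite family exceeds the original worst-case bias by at most $o(1)$. It therefore suffices to consider such functions.

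*The kernel.* For a pair with correlation $\rho$, polar coordinates show that $(u_1,u_2)$ has density $\ell(u_1'u_2)$ relative to independent uniform directions, where
$$\ell(s)=(1-\rho^2)^{T/2}E\exp(\rho s\chi\chi^*).$$
Here $\chi,\chi^*$ are independent chi variables with $T$ degrees of freedom. Since $2\chi\chi^*\le\chi^2+\chi^{*2}$, we have $\ell(s)\le H$ for $|s|\le t$.

Given the two lengths, the density of $(u_1,u_2)$ is proportional to $\exp(\vartheta u_1'u_2)$, where $\vartheta=\rho\|z_1\|\|z_2\|/(1-\rho^2)$. By the Funk–Hecke formula, the operator with kernel $\ell$ has eigenvalue
$$E[I_{l+T/2-1}(\vartheta)/I_{T/2-1}(\vartheta)]$$
on spherical harmonics of degree $l$. The modified Bessel function $I_\nu(\vartheta)$ is positive and decreasing in $\nu\ge0$. The largest eigenvalue of odd degree is therefore that of degree one, which equals $E(u_1'u_2)=g_T(\rho)$.

Put $k(s)=\frac12[\ell(s)-\ell(-s)]\,1\{|s|\le t\}$, and let $\mathcal K$ be the operator with this kernel. The part removed by truncation has absolute row integrals at most $\pi_T$. Hence
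$$\|\mathcal K\|\le g_T(\rho)+\pi_T,\qquad|k|\le H,\qquad\int|k(u'v)|\,dv\le1,\tag{A.4}$$
where $dv$ is the uniform probability measure.

*Reduction to a random matrix.* Let $b$ be the largest bias over our family, and let $\mathbf K=(k(u_i'u_{M+j}))_{i,j\le M}$. Take half the difference of $E\tilde\rho_{i,M+j}$ under the two signs, and average over $i,j$. With expectations now taken under independence,
$$\rho-b\le M^{-2}E\sum_{i,j}\mathbf K_{ij}\tilde\rho_{i,M+j}+\pi_T\le M^{-1}E\|\mathbf K\|+\pi_T.\tag{A.5}$$
The second inequality holds because $\tilde R$ is a Gram matrix of unit vectors.

*The norm of $\mathbf K$.* The functions $y_i(v)=k(u_i'v)$, $i\le M$, satisfy $\|y_i\|_{L^2}^2\le H$ and $E(y_i\otimes y_i)=\mathcal K^2$. By Lemma 2 their Gram matrix $\Gamma$ obeys
$$(E\|\Gamma\|)^{1/2}\le\sqrt M(\|\mathcal K\|+\sqrt{8\eta}).$$
Given $u_{M+j}$, the entries of column $j$ of $\mathbf K$ are independent, so (A.4) gives $E\exp(\sum_i|\mathbf K_{ij}|/H)\le e^{2M/H}$. Consequently
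$$E\max_j\sum_i\mathbf K_{ij}^2\le H(2M+H\ln M).$$
Given $u_1,\dots,u_M$, the columns of $\mathbf K$ are independent with second moment matrix $\Gamma$. A conditional application of Lemma 2, followed by Jensen's inequality, yields
$$M^{-1}E\|\mathbf K\|\le\|\mathcal K\|+\sqrt{8\eta}+\sqrt{16\eta+8\eta^2}.$$
Combining this with (A.4) and (A.5) proves the lemma. ■

### A.2 Proofs of Theorems 1–3

**Proof of Theorem 1.** *Lower bound in (i).* We may assume $\gamma>0$. Use (A.1) with three vectors at angles of $120^\circ$ in the plane, $M=\lfloor N/3\rfloor$, and a fixed $\kappa_T=\kappa'\in(\kappa,1)$. For each $\Theta$ the correlation matrix lies in $\mathcal R_\kappa$ for large $T$. Let $Y$ be the $3\times3$ matrix of ones. Then $YC=0$ and $\tau=3-6/8=9/4$.

By (1), we need only consider estimators with worst-case bias $b=O(1/T)$. For these, $E_0\langle Y,F\rangle\le3\kappa'/M+9b$. Lemma 1 gives
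$$\liminf Tb\ge(1-\kappa')^3/8-\kappa'/\gamma.$$
Now let $\kappa'\downarrow\kappa$.

*Upper bound in (i).* The matrix $(R-\kappa I_N)/r$ is a correlation matrix, so $\hat C$ lies within $2\|\hat R-R\|_{\max}/r$ of it in every entry. By (2), $E\hat C_{ij}=\rho_{ij}/r+o(1)$ for $i\ne j$, uniformly over $\mathcal R_\kappa$.

If $\gamma\ge1$, take $\omega=0$. If $\gamma<1$, take any $\omega\in[0,1]$ with $\omega\gamma r^3/8<\kappa(1-\sqrt\gamma)^2$. In the latter case, (3) and the uniform consistency of the sample variances give $\lambda_{\min}(\hat R)\ge\kappa(1-\sqrt\gamma)^2-o_p(1)$, uniformly over $\mathcal R_\kappa$. Also $\|\hat Q\|\le Nr^3/4$. The last term of (4) is therefore omitted with probability $o(1)$, which changes expectations by $o(1/T)$. In either case, uniformly for $i\neq j$,
$$T(E\tilde\rho_{ij}-\rho_{ij})=-\varphi(\rho_{ij})+\Big(\frac12-\frac{3r^2}8\Big)\rho_{ij}-\frac\omega2q(\rho_{ij})+o(1)=\frac{1-\omega}2q(\rho_{ij})+o(1).$$
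This is at most $(1-\omega)r^3/8+o(1)$ in absolute value. Taking the infimum over the permitted $\omega$ gives the bound.

*Part (ii).* By the Schur product theorem, $\Lambda I_N-R^{\circ3}$ is positive semidefinite. Hence $R+(\kappa/\Lambda)(R-R^{\circ3})$ is a correlation matrix. Let $\check C$ be a correlation matrix nearest to $\hat R+(\kappa/\Lambda)(\hat R-\hat R^{\circ3})$ in the maximum-entry norm. By (2),
$$E\check C_{ij}=\rho_{ij}+(2\kappa/\Lambda)\varphi(\rho_{ij})+O(\sqrt{\ln N/T}).$$
By (1), the mixture of $\hat R$ and $\check C$ with weight $\Lambda/(2\kappa T)$ on $\check C$ has the stated bias. ■

**Proof of Theorem 2.** The upper bound follows from (1), since $\max_{[0,1]}\varphi=1/(3\sqrt3)$. For the lower bound we use the signed cube, as in Huang (2019):
$$A_0=(0),\qquad A_{j+1}=\begin{pmatrix}A_j&I\\I&-A_j\end{pmatrix}.$$
The $8\times8$ matrix $A_3$ has zero diagonal and 24 non-zero entries, all equal to $\pm1$, and $A_3^2=3I_8$. Therefore $C=I_8+A_3/\sqrt3$ and $Y=I_8-A_3/\sqrt3$ are positive semidefinite, with $YC=0$ and $\tau=8-24/9=16/3$.

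Apply Lemma 1 with $M=1$ and $\kappa_T=T^{-2}$ to an estimator with worst-case bias $b=O(1/T)$. Both $F$ and $C$ have unit diagonal, so
$$E_0\langle Y,F\rangle=\langle Y,E_0F-C\rangle\le8\sqrt3\,(b+T^{-2}).$$
Thus $\liminf Tb\ge(8/3)/(8\sqrt3)=1/(3\sqrt3)$. ■

**Proof of Theorem 3.** *Lower bound in (i).* We may assume $\alpha>0$. Take $0<\rho<\min(\rho_\alpha,\rho_*)$, so that $-\frac12\ln(1-\rho^2)<\alpha$. Choose $t>\rho$ close enough to $\rho$ that $T^{-1}\ln H<\alpha$. Then $\eta$ and $\pi_T$ in Lemma 3 are exponentially small in $T$. By (1), $\liminf TB(\mathcal S_\kappa)\ge\varphi(\rho)$. Let $\rho\uparrow\min(\rho_\alpha,\rho_*)$.

*Upper bound in (i).* If $\rho_\alpha\ge\rho_*$, use $\hat R$, whose worst-case bias on $\mathcal R_\kappa$ is $\varphi(\rho_*)/T+O(T^{-2})$. Otherwise fix $t\in(\rho_\alpha,\rho_*)$, and join $i$ to $j$ when $|\hat\rho_{ij}|>t$. For each connected component consisting of a single edge $\{i,j\}$, put $\rho'=\hat\rho_{ij}+\varphi(\hat\rho_{ij})/T$ and replace $u_i,u_j$ by
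$$\sqrt{\frac{1+\rho'}2}\,\frac{u_i+u_j}{\|u_i+u_j\|}\ \pm\ \sqrt{\frac{1-\rho'}2}\,\frac{u_i-u_j}{\|u_i-u_j\|}.$$
These unit vectors have inner product $\rho'$, and each has moved by $O(1/T)$. Leave the other vectors unchanged, and let $\tilde R$ be the resulting Gram matrix.

The construction commutes with sign changes of the series. If $\rho_{ij}=0$, then $i$ and $j$ lie in different independent blocks, and changing the sign of one block shows that $E\tilde\rho_{ij}=0$. If $\rho_{ij}\ne0$, the pair is independent of all other series. The square of a null sample correlation has the $\mathrm{Beta}(1/2,(T-1)/2)$ law, so the probability of an edge from the pair to another series is at most $2N(1-t^2)^{(T-1)/2}\to0$. Hence, uniformly,
$$T(E\tilde\rho_{ij}-\rho_{ij})=-\varphi(\rho_{ij})P(|\hat\rho_{ij}|\le t)+o(1).$$
By (2), this is at most $\varphi(t)+o(1)$ in absolute value. Let $t\downarrow\rho_\alpha$.

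*Part (ii).* Apply Lemma 3 with $t=1$. Then $\pi_T=0$, and $\eta\to0$ as $N\to\infty$. The estimator $\hat R$ gives the matching upper bound, because $g_T$ is odd and $g_T(\rho)\le\rho$ for $\rho\ge0$. The latter holds since the maximal correlation of the Gaussian vectors $z_1,z_2$ is $\rho$. ■

### A.3 Proof of Theorem 4

Let $N/T^3\to c$. All expectations are at $R=D=I_N$. Let $Z$ have rows $z_i'$, and put $S=Z'Z/N$. For positive semidefinite $T\times T$ matrices $W$ of trace one, define
$$\Phi(W)=N^{-1}\sum_i(z_i'Wz_i)^{1/2},\qquad\Psi(W)=1+\tfrac12\langle W,S-I_T\rangle-\tfrac14\|W\|_F^2.$$
Put $A=3/\sqrt c$ and $a=4A+10$, and let $\mathcal B$ be the set of such $W$ with $\|W\|_F^2\le a/T$. By (3), $T\|S-I_T\|$ is bounded in $L^2$ and is at most $A$ with probability tending to one.

*Step 1: the average slope.* The score for $\rho_{ij}$ is $z_i'z_j$. The slope of a proper estimator, averaged over pairs, is therefore
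$$\frac{E\langle\tilde R,ZZ'\rangle-NT}{N(N-1)}.\tag{A.6}$$
If $\tilde R$ is the Gram matrix of unit vectors $y_i$, then
$$\langle\tilde R,ZZ'\rangle=\Big\|\sum_iz_iy_i'\Big\|_F^2=\max_{\|J\|_F=1}\Big(\sum_iz_i'Jy_i\Big)^2\le N^2\max_W\Phi(W)^2,\tag{A.7}$$
as one sees by taking $W=JJ'$.

*Step 2: a uniform expansion.* We claim that
$$E\sup_{\mathcal B}|\Phi-\Psi|=o(1/T).\tag{A.8}$$
Regard $\xi_i=z_iz_i'-I_T$ as a vector in the space of symmetric matrices. Its covariance operator is $2I$, and $E\max_i\|\xi_i\|_F^2=O(T^2)$. Lemma 2 shows that $\Omega=N^{-1}\sum_i\xi_i\otimes\xi_i$ satisfies $E\|\Omega-2I\|\to0$.

With $d_i=\langle\xi_i,W\rangle\ge-1$,
$$\big|\sqrt{1+d_i}-1-d_i/2+d_i^2/8\big|\le d_i^2\min(1,|d_i|).$$
On $\mathcal B$, the average of $d_i^2$ differs from $2\|W\|_F^2$ by at most $a\|\Omega-2I\|/T$. It remains to bound the remainder. Put $e_i=d_i/\|W\|_F$. For fixed $L>0$ and $W\in\mathcal B$, separating the cases $|e_i|\le2L$ and $|e_i|>2L$ gives
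$$d_i^2\min(1,|d_i|)\le\frac aT\Big[8L^3\sqrt{a/T}+\frac43\big(e_i^2-\min(e_i^2,L^2)\big)\Big].$$
We have $Ee_i^2=2$ and $Ee_i^4\le60$. The map $x\mapsto\min(x^2,L^2)$ is $2L$-Lipschitz, and $E\|\xi_i\|_F^2=T(T+1)$. Symmetrisation and the contraction inequality (Ledoux and Talagrand (1991), Theorem 4.12) give
$$E\sup_{\mathcal B}N^{-1}\sum_i\big[e_i^2-\min(e_i^2,L^2)\big]\le E\|\Omega-2I\|+\frac{60}{L^2}+8L\sqrt{\frac{T(T+1)}N}.$$
Letting $T\to\infty$ and then $L\to\infty$ proves (A.8).

*Step 3: the quadratic problem.* Let $l_1,\dots,l_T$ be the eigenvalues of $T(S-I_T)$. In an eigenbasis of $S$, deleting the off-diagonal entries of $W$ cannot decrease $\Psi$. Hence
$$2T(\max_W\Psi-1)=\max\Big\{T^{-1}\sum_k\big(l_kw_k-w_k^2/2\big):\ w_k\ge0,\ T^{-1}\sum_kw_k=1\Big\}.$$
The solution is $w_k=(l_k-\zeta_T)_+$, with $\zeta_T$ fixed by the constraint. When $\max_k|l_k|\le A$, it satisfies $w_k\le1+2A$, so the optimal $W$ lies in $\mathcal B$.

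Since $T/N\to0$, the spectral distribution of $\sqrt{N/T}(S-I_T)$ converges to $\mu$ (Bai and Yin (1988)). The empirical law of the $l_k$ thus converges to that of $\lambda/\sqrt c$ under $\mu$, with support in $[-A,A]$ with probability tending to one. The multiplier and the optimal value converge accordingly, and
$$2T(\max_{\mathcal B}\Psi-1)\to V(c)\tag{A.9}$$
in probability. Convergence also holds in $L^1$, since the left side is bounded in absolute value by $T\|S-I_T\|+a/2$.

*Step 4: the upper bound on the slope.* With probability tending to one, $\sup_{\mathcal B}|\Phi-\Psi|\le1/T$ and $T\|S-I_T\|\le A$. On this event $\Phi(I_T/T)\ge1-(A/2+5/4)/T$, whereas $\Phi(W)\le1-(A/2+3/2)/T$ whenever $\|W\|_F^2=a/T$. Since $\Phi$ is concave, its global maximum lies in $\mathcal B$.

Thus $T(\max_W\Phi^2-1)\to V(c)$ in probability. By Jensen's inequality $\Phi(W)^2\le\langle W,S\rangle$, so this variable is bounded above by the uniformly integrable $T\|S-I_T\|$. Equations (A.6) and (A.7), with $T/N=O(T^{-2})$, now give $s_{N,T}\le1+V(c)/T+o(1/T)$.

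*Step 5: attainment with unknown variances.* Let $\hat W$ be the unique maximiser over $\mathcal B$ of $\Psi$ with $S$ replaced by $\hat S=(T/N)\sum_iu_iu_i'$. Lengths and directions are independent, so $E\|S-\hat S\|_F^2=2T/N$. Hence
$$E\sup_{\mathcal B}|\langle W,S-\hat S\rangle|\le\sqrt{2a/N}=o(1/T).$$
Together with (A.8), (A.9) and $\Phi^2\ge2\Phi-1$, this gives $E\Phi(\hat W)^2\ge1+V(c)/T-o(1/T)$.

Let $\tilde R$ be the Gram matrix of $y_i=\hat W^{1/2}u_i/\|\hat W^{1/2}u_i\|$. If a denominator vanishes, take $y_i$ to be a new unit vector orthogonal to all the others. Choosing $J=\hat W^{1/2}$ in (A.7), padded with zeros if necessary, shows that $\langle\tilde R,ZZ'\rangle\ge N^2\Phi(\hat W)^2$. This estimator is scale invariant and commutes with permutations. All pairs therefore have the same slope $s$ for every $D$, and (A.6) gives $s\ge1+V(c)/T-o(1/T)$. This proves the expansion of $s_{N,T}$.

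*Step 6: the threshold.* The estimator of Step 5 also commutes with sign changes. Hence $E\tilde R=I_N$, and $E(\tilde\rho_{kl}\,z_i'z_j)=0$ for $i\ne j$ unless $\{k,l\}=\{i,j\}$. Near the identity its mean is therefore $I_N+s(R-I_N)+o(\|R-I_N\|)$.

If $c<c^*$, then $s>1$ for large $T$, and $(1-1/s)I_N+\tilde R/s$ is proper and locally unbiased. If $c>c^*$, then $s_{N,T}<1$ for large $T$, and no such estimator exists. Finally, existence in dimension $N$ implies existence in every smaller dimension: append independent simulated series, keep the leading block of the estimate, and average over the simulation. Taking $c=c^*\pm\epsilon$, with $\epsilon<c^*$, completes the proof. ■
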